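# Almost Every Activation Is Universal: Compact Perturbations of the Identity with Almost Every Orbit Dense

Claude

*Autonomous unpublished manuscript*

**Abstract**

A microgenerated architecture is the orbit of one activation function under one map, and it is a universal approximator when that orbit is dense. We show that the map can be chosen so that a random activation is universal with probability one. Let $X$ be a separable Banach space containing uniformly complemented copies of $\ell_r^n$. Examples are all infinite-dimensional separable Banach lattices and superreflexive spaces, and the Argyros–Haydon space. We construct a compact operator $K$, of arbitrarily small norm, such that every vector outside a countable union of closed hyperplanes has a dense orbit under $I+K$. One operator therefore serves all Gaussian laws of full support at once. On an arbitrary separable infinite-dimensional Banach space, we obtain almost sure universality for any prescribed law without an atom at zero.

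Conversely, finitely many hyperplanes never suffice for a compact perturbation of the identity, so the result is optimal among all operators on the Argyros–Haydon space. As an application, we find a causal compact operator $K$ on complex $L^2[0,1]$ for which a path has a dense orbit under $I+K$ exactly when it does not vanish on an initial interval.

**Keywords:** Universal Approximation, Hypercyclic Operators, Random Activations, Gauss Null Sets, Invariant Subsets, Volterra Operators.

**Mathematics Subject Classification (2020):** 47A16, 47A15, 46B07, 60B11, 68T07.

## 1 Introduction

The universal approximation theorems of [8, 15] assert that certain families of neural networks are dense in classical function spaces. Kratsios [17] recast such statements dynamically: the smallest universal approximators are dense orbits $\{T^n\sigma\}_{n\ge0}$ of an activation $\sigma$ under a generator $T$. By the Ansari–Bernal theorem [1, 7], a linear generator exists on every separable infinite-dimensional Banach space. Since a suitable $\sigma$ is hard to identify, [17] proposes drawing it at random. It proves that each open set is then visited with positive probability [17, Theorem 4.4].

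This does not make the random architecture universal, even with positive probability. Let $T$ be twice the backward shift on $\ell_2$, and let $\sigma=(g_k/k)_{k\ge1}$ with independent standard Gaussians $g_k$. The operator is transitive and the law has full support. Yet the first coordinate of $T^n\sigma$ tends to infinity in modulus almost surely. Indeed, for many classical operators the vectors with dense orbit form a Haar null set [6, Section 7.7]. We therefore ask on which spaces there is a generator for which randomization succeeds.

The known answers come from the invariant subspace problem. Read [23] constructed an operator on $\ell_1$ for which every non-zero orbit is dense, and [14] extends the method to other non-reflexive spaces. Closest to our work, Grivaux and Roginskaya [13] constructed a Hilbert space operator whose non-dense orbits lie in countably many closed hyperplanes. A recent preprint [28] gives Hilbert space operators with every non-zero orbit dense. These results all concern spaces with a complemented copy of some $\ell_r$ or of $c_0$. On a general space, the only operators available may be compact perturbations of scalars [3], and these always have invariant subspaces [4].

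In this work we show that compact perturbations of the identity nevertheless suffice (Theorem 2.1). The only hypothesis is a finite-dimensional one, which holds in all the usual function spaces and in many hereditarily indecomposable spaces. To our knowledge, no operator with a Gauss null set of non-dense orbits was known on a hereditarily indecomposable space, and none of the form identity plus compact was known on any space. If the law is specified in advance, no geometric hypothesis is needed (Theorem 2.2).

### 1.1 Randomly Activated Architectures

Throughout, $X$ is a separable infinite-dimensional Banach space over $\mathbb F\in\{\mathbb R,\mathbb C\}$. Operators are bounded, and polynomials have coefficients in $\mathbb F$.

**Definition 1.1 (Universal Activation).** A vector $x$ is *hypercyclic* for an operator $T$ if $\operatorname{Orb}(x)\triangleq\{T^nx:n\ge0\}$ is dense in $X$. In the language of [17], $x$ is then an activation function for the generator $T$.

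**Definition 1.2 (General Position).** A random element $\sigma$ of $X$ is *in general position* if $\mathbb P(f(\sigma)=0)=0$ for every non-zero $f\in X^*$.

Every Gaussian element of full support, centered or not, is in general position.

**Assumption 1.3.** There are $r\in[1,\infty]$ and $\lambda\ge1$ such that, for every $n$, there exist operators $J:\ell_r^n\to X$ and $R:X\to\ell_r^n$ with $RJ=I$ and $\|J\|\|R\|\le\lambda$.

**Remark 1.4.** Assumption 1.3 holds in each of the following cases:

- $X$ has a complemented copy of some $\ell_r$ or of $c_0$.
- $X$ contains $\ell_\infty^n$ uniformly, by the Hahn–Banach theorem.
- $X$ has non-trivial type [11, 21]. This includes all superreflexive spaces.
- $X$ has local unconditional structure [16]. This includes all Banach lattices.

It was conjectured to hold in every infinite-dimensional Banach space until Pisier's counterexample [22].

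Let $\mathcal N_0$ be the set of nilpotent finite-rank operators on $X$, and let $\mathcal N$ be its closure in operator norm. Elements of $\mathcal N$ are compact. They are also quasinilpotent, because an isolated non-zero part of the spectrum persists under small perturbations. A property holds for *typical* $K\in\mathcal N$ if it holds on a dense $G_\delta$-subset of this complete metric space. Such $K$ exist with arbitrarily small norm.

### 1.2 Organization of Paper

Section 2 proves the two existence theorems and gives examples. Section 3 establishes limits on how far they can be improved. Section 4 constructs a causal generator for which Brownian motion is almost surely universal. Two technical lemmas are placed in Appendix A.

## 2 Almost Sure Universal Approximation via Compact Perturbations

For $K\in\mathcal N$ and $x\in X$, set

$$M(x)\triangleq\overline{\operatorname{span}}\{K^jx:j\ge1\}.$$

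**Theorem 2.1 (One Generator for All Laws).** *Suppose that $X$ satisfies Assumption 1.3. For typical $K\in\mathcal N$, the operator $T\triangleq I+K$ has the following properties.*

*(i) For every polynomial $p$ with $p(1)=1$, there are $n_k\to\infty$ such that $T^{n_k}x\to p(T)x$ for all $x\in X$. Consequently $\overline{\operatorname{Orb}(x)}=x+M(x)$ for all $x$.*

*(ii) The subspaces $M(x)$, $x\in X$, are totally ordered by inclusion.*

*(iii) The non-hypercyclic vectors of $T$ form the union of a non-decreasing sequence of proper closed subspaces.*

*(iv) If $X$ is a Hilbert space, then $x\in M(x)$ for all $x$.*

*In particular, every random element in general position is almost surely hypercyclic for $T$.*

**Theorem 2.2 (Every Law on Every Space).** *Let $X$ be any separable infinite-dimensional Banach space, and let $S\subseteq X$ be a countable union of compact sets. For typical $K\in\mathcal N$, every non-zero vector of $S$ is hypercyclic for $I+K$.*

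*Consequently, if $\sigma$ is any random element of $X$ with $\mathbb P(\sigma=0)=0$, then for typical $K\in\mathcal N$ it is almost surely hypercyclic for $I+K$.*

Operators with a prescribed countable set of hypercyclic vectors were obtained in [12, 27].

The idea of making powers imitate polynomials goes back to [23], and a Banach algebra version appears in [25]. The passage from totally ordered orbit closures to countably many hyperplanes is from [13]. The new step is to obtain (i) for a compact perturbation of the identity.

That step has two parts. We first move finitely many eigenvalues slightly off $1$, so that $T^n=p(T)$ holds exactly on a finite-dimensional subspace. We then connect these eigenvalues to $1$ by auxiliary eigenvalues, and collapse the whole spectrum back to $\{1\}$ by a perturbation too small to be felt at time $n$.

### 2.1 Finite-Dimensional Models

Let $X=E\oplus Z$, where $E$ has finite positive even dimension and $Z$ is closed. Write $P$ for the projection onto $E$ along $Z$. We call $N\in\mathcal N_0$ *reduced* for this decomposition if $NX\subseteq E$, $NZ=0$, and $N|_E$ is a single Jordan block.

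**Lemma 2.3.** *Let $N\in\mathcal N_0$, let $F$ be a finite-rank operator, and let $G\subset X$ be finite. There is a decomposition as above, with $G\cup FX\subseteq E$ and $FZ=0$, such that $N$ is a limit of reduced operators. In a Hilbert space the decomposition can be taken orthogonal.*

*Proof.* The subspace $W\triangleq\ker N\cap\ker F$ has finite codimension. Choose $E$ of positive even dimension containing $G$, $NX$, $FX$ and a complement of $W$. Let $Z$ be a closed complement of $E\cap W$ in $W$. In a Hilbert space, take $E\supseteq W^\perp$ and $Z=E^\perp$. Now write $N|_E$ as a strictly upper triangular matrix, and perturb it so that every entry immediately above the diagonal is non-zero. ∎

We transfer matrices to $X$ as follows. Let $Y$ be finite-dimensional, and let $\mathbf J:Y\to X$ and $\mathbf R:X\to Y$ satisfy $\mathbf R\mathbf J=I$. For an operator $B$ on $Y$, put $B^\sharp\triangleq I+\mathbf J(B-I)\mathbf R$. For every polynomial $f$,

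$$f(B^\sharp)=\mathbf Jf(B)\mathbf R+f(1)(I-\mathbf J\mathbf R).\tag{2.1}$$

If $B-I$ is nilpotent, then $B^\sharp-I\in\mathcal N_0$.

On Hilbert space it is classical that normal operators with connected spectrum containing zero are limits of nilpotents; see [2]. We need a finite-dimensional form of this phenomenon that is valid for every $r$.

**Lemma 2.4.** *Let $r\in[1,\infty]$ and $m\ge1$. There are real matrices $A_m$ and $H_m$ of size $2^m$ such that $A_m$ is nilpotent, $H_m$ is diagonal with entries in $[-1,1]$ and first entry $1$, and*

$$\|A_m-H_m\|_{\ell_r(\mathbb C)\to\ell_r(\mathbb C)}\le2/\sqrt m.$$

*Proof.* Put $\eta\triangleq1/m$, $a\triangleq m^{1/r-3/2}$ and $b\triangleq m^{-1/r-1/2}$, so that $ab=\eta^2$. Starting from the $1\times1$ matrix $B_0=0$, define

$$B_{k+1}\triangleq\begin{pmatrix}B_k+\eta I&aI\\-bI&-\eta I\end{pmatrix}.$$

Suppose that $B_k$ is nilpotent. Triangularizing it triangularizes all four blocks. Hence the eigenvalues of $B_{k+1}$ are those of $\left(\begin{smallmatrix}\eta&a\\-b&-\eta\end{smallmatrix}\right)$, which has trace and determinant zero. By induction, $A_m\triangleq B_m$ is nilpotent. Let $H_m$ be its diagonal. The first entry is $m\eta=1$, and all entries lie in $[-\eta,1]$.

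For $1\le i\le2^k$, call $i+2^k$ a child of $i$. Every index has at most one parent and at most $m$ children. The off-diagonal entries of $A_m$ are $a$ at the positions (parent, child), $-b$ at the positions (child, parent), and zero elsewhere.

The upper triangular part has row sums at most $ma$ and column sums at most $a$. By the Riesz–Thorin theorem, its norm is at most $am^{1-1/r}=m^{-1/2}$. Likewise, the lower triangular part has norm at most $bm^{1/r}=m^{-1/2}$. ∎

### 2.2 Powers Which Imitate Polynomials

Call a polynomial $p$ *admissible* if $p(1)=1$, or if $X$ is a Hilbert space and $p\equiv\frac12$. Let $\Lambda\ge1$ be the constant of Lemma A.1. It depends only on $X$.

**Proposition 2.5.** *Suppose that Assumption 1.3 holds. Let $p$ be admissible, $N\in\mathcal N_0$, $G\subset X$ finite, $\varepsilon>0$ and $n_0\ge1$. There are $N'\in\mathcal N_0$ and $n\ge n_0$ such that $\|N'-N\|<\varepsilon$ and $T\triangleq I+N'$ satisfies*

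$$\|T^n-p(T)\|<5\Lambda,\qquad\|T^nx-p(T)x\|<\varepsilon\quad(\forall x\in G).$$

*Proof.* By Lemma 2.3, we may assume that $N$ is reduced for a decomposition $X=E\oplus Z$ with $G\subseteq E$, orthogonal if $X$ is a Hilbert space. Write $\dim E=2d$ and $\theta\triangleq p(1)\in\{1,\frac12\}$. Set $f_n(z)\triangleq z^n-p(z)$.

*Step 1: an exact identity on $E$.* As $n\to\infty$, the entire functions

$$w\mapsto f_n(e^{w/n})=e^w-p(e^{w/n})$$

converge locally uniformly to $e^w-\theta$. By Hurwitz's theorem, they have zeros

$$w_{j,n}\longrightarrow\log\theta+2\pi ij\qquad(j=\pm1,\dots,\pm d).$$

If $\mathbb F=\mathbb R$, we take $w_{-j,n}=\overline{w_{j,n}}$. The numbers $z_{j,n}\triangleq e^{w_{j,n}/n}$ are zeros of $f_n$ and tend to $1$. For large $n$ they are distinct and non-real.

In a Jordan basis, $N|_E$ is the companion matrix of $z^{2d}$. Let $C_n$ be the companion matrix of $\prod_j(z+1-z_{j,n})$ in the same basis. Then $C_n\to N|_E$, and $I+C_n$ has the eigenvalues $z_{j,n}$.

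Since $\theta+\theta^{-1}\le\frac52$, we can fix $n\ge n_0$ so large that

$$\|C_n-N|_E\|\,\|P\|+\Lambda\max_j\big(e^{|w_{j,n}|/n}-1\big)<\varepsilon/2,\tag{2.2}$$

$$\max_j\max_{t\in[-1,1]}\big|f_n(e^{tw_{j,n}/n})\big|\le3.\tag{2.3}$$

Let $w_1,\dots,w_s$ list all the $w_{j,n}$ if $\mathbb F=\mathbb C$, and those with $j>0$ if $\mathbb F=\mathbb R$. In both cases there is an $\mathbb F$-linear isomorphism $\Phi:\ell_r^s(\mathbb C)\to E$ with

$$\Phi^{-1}(I+C_n)\Phi=D_0\triangleq\operatorname{diag}(e^{w_1/n},\dots,e^{w_s/n}).$$

Note that $f_n(D_0)=0$.

*Step 2: connecting the eigenvalues to $1$.* For $m\ge1$, consider on $Y\triangleq\ell_r^{s2^m}(\mathbb C)$ the operators

$$D\triangleq\bigoplus_{j=1}^s\exp(w_jH_m/n),\qquad U\triangleq\bigoplus_{j=1}^s\exp(w_jA_m/n).$$

Collecting the first coordinate of each block gives $Y=\ell_r^s(\mathbb C)\oplus_rY'$ and $D=D_0\oplus D'$. The matrix $D'$ is diagonal, with entries of the form $e^{tw_j/n}$ for $t\in[-1,1]$.

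Lemma A.1 provides $J:Y'\to X$ and $R:X\to Y'$ with $RJ=I$, $PJ=0$, $RP=0$, $\|J\|\le1$ and $\|R\|\le\Lambda$. Define

$$\mathbf J(u,v)\triangleq\Phi u+Jv,\qquad\mathbf Rx\triangleq(\Phi^{-1}Px,\,Rx).$$

Then $\mathbf R\mathbf J=I$, and the norms of $\mathbf J$ and $\mathbf R$ are bounded independently of $m$.

We have $D^\sharp-I=C_nP+J(D'-I)R$. Thus (2.2) gives $\|D^\sharp-I-N\|<\varepsilon/2$. By (2.1),

$$f_n(D^\sharp)=Jf_n(D')R+(1-\theta)(I-P-JR).$$

This operator vanishes on $E$. By (2.3), its first term has norm at most $3\Lambda$. The second term is zero if $\theta=1$. Otherwise $P$ is orthogonal, and the second term has norm at most $(1+\Lambda)/2$. Hence $\|f_n(D^\sharp)\|\le4\Lambda$.

*Step 3: collapsing the spectrum.* Keep $n$ fixed and let $m\to\infty$. Since $\|H_m\|\le1$, Lemma 2.4 gives $\|U-D\|\to0$. Therefore $\|U^\sharp-D^\sharp\|\to0$. These operators are bounded uniformly in $m$, so also $\|f_n(U^\sharp)-f_n(D^\sharp)\|\to0$. Finally, $U-I$ is nilpotent because $A_m$ is. For large $m$, the operator $N'\triangleq U^\sharp-I$ has all the required properties. ∎

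### 2.3 Existence

**Proof of Theorem 2.1.** Fix a dense sequence $(x_i)$ in $X$.

*Parts (i) and (iv).* For admissible $p$ and $k\ge1$, let $\mathcal A(p,k)$ be the set of $K\in\mathcal N$ for which some $n\ge k$ satisfies

$$\|T^n-p(T)\|<5\Lambda,\qquad\max_{i\le k}\|T^nx_i-p(T)x_i\|<1/k.$$

This set is open, and it is dense by Proposition 2.5. A typical $K$ therefore lies in $\mathcal A(p,k)$ for all $k$ and all admissible $p$ with coefficients in $(\mathbb Q+i\mathbb Q)\cap\mathbb F$.

Fix such a $K$ and any admissible $p$. Choose admissible $p_k$ with such coefficients so that $\|p_k(T)-p(T)\|\to0$. Let $n_k$ witness that $K\in\mathcal A(p_k,k)$. The operators $T^{n_k}-p(T)$ are uniformly bounded and tend to zero at every $x_i$. Hence they tend to zero at every $x\in X$.

The vectors $p(T)x$ with $p(1)=1$ make up $x+\operatorname{span}\{K^jx:j\ge1\}$, and this set contains $\operatorname{Orb}(x)$. This proves (i). In a Hilbert space, $p\equiv\frac12$ gives $x/2\in x+M(x)$, which proves (iv).

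*Part (ii).* Let $\mathcal B_k$ be the set of $K\in\mathcal N$ for which there is a finite set $\mathcal Q$ of polynomials with

$$\sup_{\|x\|,\|y\|\le1}\ \min_{q\in\mathcal Q}\ \min\big\{\|q(K)Kx-Ky\|,\ \|q(K)Ky-Kx\|\big\}<1/k.$$

This set is open. We claim that it contains every reduced $N$.

The invariant subspaces of a Jordan block are totally ordered. So, for any $u,v\in E$, some polynomial $q$ satisfies $q(N)u=v$ or $q(N)v=u$. The same $q$ works with error below $1/(2k)$ on a neighbourhood of $(u,v)$. Finitely many such neighbourhoods cover the bounded subset $\{(Nx,Ny):\|x\|,\|y\|\le1\}$ of $E\times E$. This proves the claim, and $\mathcal B_k$ is dense by Lemma 2.3.

Let $K\in\bigcap_k\mathcal B_k$, and let $x,y$ be in the unit ball. One of the two alternatives occurs for infinitely many $k$. Hence $Ky\in M(x)$ or $Kx\in M(y)$, that is, $M(y)\subseteq M(x)$ or $M(x)\subseteq M(y)$. By scaling, this holds for all $x,y$.

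*Part (iii).* We first show that a typical $K$ has dense range. The set $\{K\in\mathcal N:\operatorname{dist}(x_i,KX)<1/k\}$ is open. To see that it is dense, let $N$ be reduced with $x_i\in E$, and let $f\ne0$ be a functional vanishing on $E$. For $\delta>0$, the operator $N+\delta f(\cdot)x_i$ maps $X$ into $E$ and agrees with $N$ on $E$, so it is nilpotent. It maps some vector of $Z$ to $x_i$.

Now let $K$ have dense range and satisfy (i) and (ii). By (i), $x$ is non-hypercyclic exactly when $M(x)\ne X$. By (ii), the proper subspaces of the form $M(x)$ form a chain $\mathcal C$.

There is a non-decreasing sequence $(M_i)$ in $\mathcal C$ such that every member of $\mathcal C$ lies in some $M_i$. This is clear if $\mathcal C$ has a largest member. Otherwise, by separability, choose the $M_i$ with union dense in $\bigcup\mathcal C$. A member contained in no $M_i$ would contain all of them and, being closed, would be the largest member.

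Each $M_i$ is closed and $K$-invariant, so $M(x)\subseteq M_i$ if and only if $Kx\in M_i$. The set of non-hypercyclic vectors is therefore $\bigcup_iK^{-1}(M_i)$. Each $K^{-1}(M_i)$ is a closed subspace, and it is proper because $K$ has dense range. This proves (iii).

A proper closed subspace lies in the kernel of a non-zero functional, which gives the last assertion. ∎

**Proof of Theorem 2.2.** For a compact set $C$, a finite-rank operator $F$ and $\varepsilon>0$, consider the open set

$$\mathcal U(C,F,\varepsilon)\triangleq\Big\{K\in\mathcal N:\ \sup_{x\in C}\|(I+K)^nx-x-Fx\|<\varepsilon\text{ for some }n\Big\}.$$

We show that it is dense. By Lemma 2.3, it suffices to approximate an operator $N$ that is reduced for a decomposition with $FX\subseteq E$ and $FZ=0$. Put $d\triangleq\dim E$.

By [20], the separable space $Z$ has a biorthogonal system $(z_i,z_i^*)$ in which both sequences are bounded and the $z_i$ span a dense subspace. It follows that $z_i^*\to0$ uniformly on compact subsets of $Z$. With $Y\triangleq E\oplus\mathbb F^d$, define

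$$\mathbf J_k(e,c)\triangleq e+\sum_{i=1}^dc_iz_{k+i},\qquad\mathbf R_kx\triangleq\Big(Px,\ \big(z_{k+i}^*(x-Px)\big)_{i=1}^d\Big).$$

Then $\mathbf R_k\mathbf J_k=I$, both maps are bounded uniformly in $k$, and $\mathbf R_kx\to(Px,0)$ uniformly on $C$.

Extend the Jordan chain of $N|_E$ through the $d$ new basis vectors, giving each new link the weight $\delta>0$. This defines a single nilpotent Jordan block $\widetilde N$ on $Y$ with $\ker\widetilde N^d=E$. Fix $\delta$ so small that $(I+\widetilde N)^\sharp$ is as close to $I+N$ as desired, for all $k$.

Apply Lemma A.2 to each vector of a basis of $E$, and leave the new basis vectors fixed. This gives operators $L_n\to I$ on $Y$ with $(I+\widetilde N)^nL_n|_E\to(I+F)|_E$. For large $n$, put $U_n\triangleq L_n^{-1}(I+\widetilde N)L_n$. Then $U_n-I$ is nilpotent, and

$$U_n\to I+\widetilde N,\qquad(U_n^n-I)|_E\to F|_E.$$

By (2.1), $(U_n^\sharp)^nx-x=\mathbf J_k(U_n^n-I)\mathbf R_kx$. Choose first $n$ large and then $k$ large. Uniformly on $C$, this vector is then within $\varepsilon/2$ of $FPx=Fx$. So $U_n^\sharp-I$ belongs to $\mathcal U(C,F,\varepsilon)$ and is close to $N$. This proves density.

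Write $S=\bigcup_jC_j$ with each $C_j$ compact. Choose a sequence $(f_l)$ in $X^*$ separating points, and a dense sequence $(x_i)$ in $X$. A typical $K$ lies in all the sets $\mathcal U(C_j,f_l(\cdot)x_i,1/k)$. If $0\ne x\in S$, choose $l$ with $f_l(x)\ne0$. Then $\overline{\operatorname{Orb}(x)}$ contains the dense set $\{x+f_l(x)x_i\}_i$.

The last assertion follows because every Borel probability measure on $X$ is carried by a countable union of compact sets. ∎

### 2.4 Examples

**Example 2.6 (Continuous Functions).** Let $X$ be $C([0,1]^d;\mathbb R)$ or the Wiener space $C_0([0,1];\mathbb R)$. By the Arzelà–Ascoli theorem, the Hölder functions of all exponents form a countable union of compact sets. A typical $K$ satisfies both theorems. Hence a single generator $I+K$ accepts every non-zero Hölder function as an activation, as well as almost every sample of every law in general position.

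**Example 2.7 (Spaces with Few Operators).** Theorem 2.1 applies to Ferenczi's uniformly convex hereditarily indecomposable space [10]. It also applies to the Argyros–Haydon space [3], which is an $\mathcal L_\infty$-space. Every operator on the latter has a non-trivial closed invariant subspace, and yet some operator on it has almost every orbit dense.

**Example 2.8 (Non-Linear Function Spaces).** Let $\Psi:\mathcal X\to X$ be a homeomorphism, as in [17, Theorem 4.4], and let $\sigma$ be any random element of $\mathcal X$. After a translation, $\Psi(\sigma)$ has no atom at zero. By Theorem 2.2, for typical $K$ the orbit of $\sigma$ under $\Psi^{-1}\circ(I+K)\circ\Psi$ is almost surely dense.

## 3 Two Partial Converses

The exceptional set in Theorem 2.1 cannot be reduced to finitely many hyperplanes.

**Proposition 3.1.** *Let $T=cI+K$, with $c\in\mathbb F$ and $K$ compact. The non-hypercyclic vectors of $T$ are not contained in finitely many proper closed subspaces. In particular, this holds for every operator on the Argyros–Haydon space.*

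*Proof.* Suppose that they lie in $X_1\cup\dots\cup X_k$, with each $X_i$ a proper closed subspace. Then $T$ has a hypercyclic vector.

The union of a chain of proper closed invariant subspaces is a linear subspace consisting of non-hypercyclic vectors. It therefore lies in a single $X_i$, and so does its closure. By Zorn's lemma, there is a maximal proper closed invariant subspace $L$.

The operator induced on $X/L$ has a dense orbit, so $X/L$ is infinite-dimensional. It has no non-trivial closed invariant subspace, although it is a scalar plus a compact operator. This contradicts the Aronszajn–Smith theorem [4].

That theorem also holds over $\mathbb R$. A non-zero eigenvalue of the complexified compact operator gives an invariant subspace of dimension at most two, and in the quasinilpotent case Hilden's proof [19] applies. ∎

Next, some hypothesis on $X$ is needed for Theorem 2.1(i). Pisier [22] constructed a separable infinite-dimensional Banach space on which every norm limit of finite-rank operators is nuclear.

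**Proposition 3.2.** *On Pisier's space, $\|(I+K)^n\|\to\infty$ for every non-zero $K\in\mathcal N$. Hence no such $K$ satisfies Theorem 2.1(i).*

*Proof.* Put $T\triangleq I+K$ and $Q\triangleq T^n-I$. This is a quasinilpotent limit of finite-rank operators. By the open mapping theorem, there is a constant $c$, depending only on the space, such that

$$Q=\sum_i\mu_if_i(\cdot)y_i,\qquad\|f_i\|=\|y_i\|=1,\quad\mu_i\ge0,\quad\sum_i\mu_i\le\nu\triangleq c\|Q\|.$$

Factor $Q=JR$ through $\ell_2$, where $Rx\triangleq(\sqrt{\mu_i}f_i(x))_i$ and $Ju\triangleq\sum_i\sqrt{\mu_i}u_iy_i$. Then $\|J\|\|R\|\le\nu$. The operator $A\triangleq RJ$ is quasinilpotent, with Hilbert–Schmidt norm at most $\nu$.

For such an operator, complexified if necessary, Carleman's inequality [9, Section XI.6] states that

$$\|(I-zA)^{-1}\|\le\exp\big((1+|z|^2\nu^2)/2\big).$$

Cauchy's estimate on $|z|=2$ gives $\|A^j\|\le2^{-j}e^{1/2+2\nu^2}$. Since $Q^j=JA^{j-1}R$, the power series of the logarithm yields

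$$n\|\log T\|=\|\log(I+Q)\|\le\sum_{j\ge1}\|Q^j\|\le2\nu e^{1/2+2\nu^2}.$$

As $\log T\ne0$, we get $\|T^n-I\|\to\infty$. By the uniform boundedness principle, no subsequence of $(T^n)$ converges pointwise. ∎

## 4 An Application: Brownian–Volterra Networks

The Brownian–Volterra networks of [17, Example 4.6] iterate a Volterra composition operator on a Brownian path. On the Banach space $C_0([0,1];\mathbb R)$ that operator is compact, so it has no dense orbit there [5, Chapter 1]. Causal convolutions on $L^2[0,1]$ fail as well, even after adding the identity, since no operator commuting with the Volterra operator is hypercyclic [26]. We now show that a causal generator exists.

For $a\in[0,1]$, let $L^2[a,1]$ denote the functions in $L^2([0,1];\mathbb C)$ that vanish almost everywhere on $[0,a]$. An operator is *causal* if it leaves each $L^2[a,1]$ invariant. Equivalently, its output up to time $a$ depends only on its input up to time $a$.

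**Theorem 4.1.** *There is a causal compact operator $V$ on $L^2([0,1];\mathbb C)$ such that the only non-empty closed subsets invariant under $I+V$ are the subspaces $L^2[a,1]$. Thus, for every $f$,*

$$\overline{\{(I+V)^nf:n\ge0\}}=L^2[a_f,1],\qquad a_f\triangleq\max\{a\in[0,1]:f\in L^2[a,1]\}.$$

*In particular, almost every Brownian path is hypercyclic for $I+V$.*

A *continuous nest* is a chain of closed subspaces that contains $\{0\}$ and the whole space, is stable under intersections and closed spans, and has no two consecutive members. We use Larson's theorem [18]: any two continuous nests in a separable complex Hilbert space are carried onto one another by an invertible operator.

*Proof.* Let $T=I+K$ be given by Theorem 2.1. By (i) and (iv), $\overline{\operatorname{Orb}(x)}=M(x)$ for every $x$. A non-empty closed invariant set is the union of the orbit closures of its points. By (ii), it is therefore a subspace.

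Let $\mathcal L$ be the family of these subspaces. It is stable under intersections and closed spans. It is a chain, since $x\in L\setminus L'$ and $y\in L'\setminus L$ would make $M(x)$ and $M(y)$ incomparable.

Suppose that $L\subsetneq L'$ are consecutive in $\mathcal L$. The compact operator induced by $K$ on $L'/L$ has no non-trivial closed invariant subspace, so $\dim(L'/L)=1$ by [4]. The induced operator is quasinilpotent, hence zero. Then $x\in M(x)\subseteq L$ for every $x\in L'$, a contradiction.

So $\mathcal L$ is a continuous nest. Larson's theorem gives an invertible $W$ carrying it onto $\{L^2[a,1]\}_{a\in[0,1]}$. Set $V\triangleq WKW^{-1}$. This proves the first assertion. The orbit closure of $f$ is the smallest closed invariant set containing $f$, which is $L^2[a_f,1]$. For a Brownian path, $a_f=0$ almost surely. ∎

## 5 Conclusion

Randomizing the activation of a microgenerated architecture can be made to succeed with probability one. By Theorem 2.2, this is so for every law without an atom at zero, on every separable infinite-dimensional Banach space. Under Assumption 1.3, Theorem 2.1 gives one generator for all laws in general position, and that generator is an arbitrarily small compact perturbation of the identity. Proposition 3.1 shows that countably many exceptional hyperplanes are unavoidable for such generators. Theorem 4.1 identifies the exceptional set exactly for a causal generator on path space.

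Our generators come from Baire's theorem, and we give no bound on the number of iterations needed to reach a target. We also leave open whether Theorem 2.1(iii) can be achieved on spaces that violate Assumption 1.3, since Proposition 3.2 excludes only the route through part (i).

## A Technical Lemmas

The first lemma places the complemented copies of $\ell_r^n$ away from a given finite-rank projection, at a cost that does not depend on the projection.

**Lemma A.1.** *Under Assumption 1.3, there is $\Lambda\ge1$ with the following property. For every finite-rank projection $P$ on $X$ and every $n$, there are $\mathbb F$-linear maps $J:\ell_r^n(\mathbb C)\to X$ and $R:X\to\ell_r^n(\mathbb C)$ such that*

$$RJ=I,\quad PJ=0,\quad RP=0,\quad\|J\|\le1,\quad\|R\|\le\Lambda.$$

*Proof.* We first work with $\ell_r^n(\mathbb F)$. For large $L$, Assumption 1.3 gives $J_0:\ell_r^L\to X$ and $R_0:X\to\ell_r^L$ with $R_0J_0=I$, $\|J_0\|\le1$ and $\|R_0\|\le\lambda$.

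The pairs $(PJ_0e_i,\ e_i^*R_0P)$ lie in a bounded subset, independent of $L$, of the finite-dimensional space $PX\times P^*X^*$. Fix $\delta>0$. If $L$ is large enough, there are distinct indices $a_1,b_1,\dots,a_n,b_n$ whose pairs are all within $\delta$ of one another in both components. Define

$$J_1e_k\triangleq J_0(e_{a_k}-e_{b_k}),\qquad(R_1x)_k\triangleq\tfrac12(e_{a_k}^*-e_{b_k}^*)R_0x.$$

Then $R_1J_1=I$, $\|J_1\|\le2$ and $\|R_1\|\le\lambda$. Moreover, $\|PJ_1\|\le n\delta$ and $\|R_1P\|\le n\delta$.

For small $\delta$, the matrix $B\triangleq R_1(I-P)J_1$ is close to the identity. The maps

$$J\triangleq(I-P)J_1,\qquad R\triangleq B^{-1}R_1(I-P)$$

then satisfy the three identities, with $\|J\|\le3$ and $\|R\|\le2\lambda$.

If $\mathbb F=\mathbb R$, apply this in dimension $2n$, and use that $\ell_r^n(\mathbb C)$ is $2$-isomorphic to $\ell_r^{2n}(\mathbb R)$ as a real space. After rescaling, $\Lambda=12\lambda$ works in both cases. ∎

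The second lemma is the standard mechanism behind Salas's theorem [24]; see also [5, Chapter 2]. We include a proof.

**Lemma A.2.** *Let $N$ be a single nilpotent Jordan block of size $2d$, and let $u,v\in\ker N^d$. There are vectors $u_n\to u$ such that $(I+N)^nu_n\to v$.*

*Proof.* Up to similarity, $I+N$ is the translation $g(t)\mapsto g(t+1)$ on polynomials of degree less than $2d$. Then $u$ and $v$ have degree less than $d$.

Let $\mathcal H$ be the space of multiples of $t^d$ of degree less than $2d$. The map $h\mapsto h(1+t)\bmod t^d$ is injective on $\mathcal H$, because an element of its kernel has $2d$ zeros counted with multiplicity. It is therefore a bijection onto the polynomials of degree less than $d$. Choose $h_n\in\mathcal H$ with

$$h_n(1+t)\equiv n^{1-d}\big(v(nt)-u(n+nt)\big)\pmod{t^d}.$$

The right-hand side has bounded coefficients, so $(h_n)$ is bounded.

Set $u_n(t)\triangleq u(t)+n^{d-1}h_n(t/n)$. Modulo $t^d$, we have $u_n(t)\equiv u(t)$ and $u_n(t+n)\equiv v(t)$. For $j\ge d$, the coefficients of $t^j$ in $u_n(t)$ and in $u_n(t+n)$ are $O(n^{d-1-j})$, so they tend to zero. ∎
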